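\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\CDP}{\mathit{CDP}}
\newcommand{\SCP}{\mathit{SCP}}
\newcommand{\WP}{\mathit{WP}}
\newcommand{\val}{\mathit{val}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\cont}{\rightsquigarrow}
\newcommand{\sy}[1]{\mathsf{#1}}

\title{Termination of Rewriting with Forbidden Patterns\\ without Structural Dependency Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

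\begin{abstract}
Gramlich and Schernhammer characterized termination under forbidden $h$- and $b$-patterns by contextual dependency pairs together with three families of structural pairs. We show that the structural pairs can be dropped and that no collapsing pairs are needed in their place. If a pending call is followed through the steps above it, the ordinary dependency pairs give a sound and complete criterion for all finite rewrite systems and all forbidden patterns. The resulting chains are minimal in a sense that validates the subterm criterion, and also usable rules for interpretations with countable suprema. This covers lexicographic path orders, as well as polynomial and matrix interpretations with natural coefficients compared coefficientwise. A three-rule system shows that the condition on suprema cannot be omitted. Finally, we give a computable context processor that applies to arbitrary finite sets of patterns.
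\end{abstract}

\section{Introduction and Overview}

Forbidden patterns \cite{GS09} restrict rewriting according to the surroundings of a redex. Context-sensitive and outermost rewriting are special cases. Under such restrictions a recursive call may be created at a forbidden position and be released later by a step above it. This is the main obstacle to using dependency pairs (DPs) \cite{AG00}.

Gramlich and Schernhammer \cite{GS10} overcome it with \emph{structural} pairs, which descend into the instance of a variable and search it for the next call. Their main theorem states, for patterns with flags $h$ and $b$, that termination is equivalent to finiteness of the resulting contextual DP problem. They identify the structural pairs as one reason for failed proof attempts and suggest collapsing pairs as a possible replacement. Their framework has two further limitations. It imports only ordinary processors that do not depend on minimality, which excludes the subterm criterion and usable rules. Moreover, its context processor $\SCP_n$ uses only linear patterns that satisfy a non-overlap condition.

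We address all three points. Instead of searching for a call when it is released, we follow it from the moment it is created. Our results, for finite rewrite systems and finite sets of patterns, are as follows.
\begin{itemize}
\item Every infinite reduction contains an infinite \emph{minimal} chain of ordinary dependency pairs. This gives a sound and complete criterion for arbitrary patterns, with neither structural nor collapsing pairs (Theorem~\ref{thm:main}). The theorem has a parameter by which collapsing pairs can be admitted selectively. Its opposite extreme is a collapsing form of the criterion of \cite{GS10}.
\item The subterm criterion is sound for these chains (Theorem~\ref{thm:sub}). So are usable rules, provided the interpretation has countable suprema (Theorem~\ref{thm:usable}). Hence a partial termination proof of this kind for the \emph{unrestricted} system can be reused under every set of patterns (Corollary~\ref{cor:transfer}). Without the proviso, usable rules are unsound (Proposition~\ref{prop:sharp}).
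\item A context processor $\WP_k$ is sound for all patterns (Theorem~\ref{thm:window}). In the setting of \cite{GS10}, on problems without structural pairs and for $k$ large enough, it deletes every pair that $\SCP_n$ deletes (Proposition~\ref{prop:scp}).
\end{itemize}
We also give a four-rule system whose outermost termination follows from our processors, but from no combination of the processors used in \cite{GS10}, whichever reduction pairs are chosen (Proposition~\ref{prop:sep}).

The relation by which we follow calls is essentially the progeny relation of Moser and Schnabl \cite{MS11}, who used it to bound derivation lengths in terminating systems. Our contribution is the minimality theorem for a given infinite reduction and the processors built on it.

\section{Preliminaries}

We use the standard notation of \cite{BN98}. Throughout, $\R$ is a finite term rewriting system (TRS) over a finite signature $\F$ with defined symbols $\D$. Left-hand sides are not variables and contain all variables of the corresponding right-hand sides. No linearity is assumed. For positions, $p\le q$ means that $p$ is a prefix of $q$, and $p\parallel q$ that they are incomparable. The term $t^\#$ is $t$ with its root $f$ replaced by a fresh symbol $f^\#$.

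A \emph{forbidden pattern} $\langle u,o,\lambda\rangle$ has a term $u$, a position $o\in\Pos(u)$ and a flag $\lambda\in\{h,b,a\}$. Whenever $t|_p$ is an instance of $u$, the pattern forbids in $t$ the position $p.o$ (flag $h$), all positions strictly below $p.o$ (flag $b$), or all positions strictly above $p.o$ (flag $a$). We fix a finite set $\Pi$ of patterns. A position is \emph{allowed} if no pattern of $\Pi$ forbids it. A \emph{$\Pi$-step} is a rewrite step at an allowed position, and $\R$ is \emph{$\Pi$-terminating} if there is no infinite sequence of $\Pi$-steps. Outermost rewriting is obtained from the patterns $\langle l,\epsilon,b\rangle$ for $l\to r\in\R$.

A match in $t$ is also a match in every instance of $t$ placed in any context. Hence, for $p\in\Pos(t)$,
\begin{equation}\label{eq:extract}
\text{if $q.p$ is allowed in $C[t\sigma]_q$, then $p$ is allowed in $t$.}
\end{equation}

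\begin{example}\label{ex:inf}
The running example of \cite{GS10} consists of the rules
\[
\sy{inf}(x)\to x:\sy{inf}(\sy s(x))\qquad\qquad \sy{2nd}(x:(y:z))\to y
\]
and the pattern $\langle x:(y:z),2.2,h\rangle$, which stops the evaluation of a list after two elements.
\end{example}

\section{Contextual Dependency Pairs with Migrating Calls}

\begin{example}\label{ex:mig}
As in \cite[Example 2]{GS10}, take the rules $\sy a\to\sy f(\sy a)$ and $\sy f(x)\to\sy g(x)$ with the pattern $\langle\sy f(x),1,h\rangle$. In the infinite $\Pi$-reduction
\[
\underline{\sy a}\to\sy f(\underline{\sy a})\to\sy g(\underline{\sy a})\to\sy g(\sy f(\underline{\sy a}))\to\sy g(\sy g(\underline{\sy a}))\to\cdots
\]
the chain of \cite{GS10} passes from $\sy a$ to $\sy f$ and then finds $\sy a$ again by structural pairs. We follow the underlined symbols instead. Only the pair $\sy a^\#\to\sy a^\#$ is used, and between two uses the pending call \emph{migrates} from the context $\sy f(\Box)$ to $\sy g(\Box)$.
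\end{example}

We treat both views at once. A parameter says which parts of a contractum count as copied from the redex and which count as newly created. On a first reading one may take $V=\emptyset$, in which case $H$ plays no role.

\begin{definition}[selection, link]\label{def:link}
A \emph{selection} $(V,H)$ consists of a set $V$ of leaf occurrences in right-hand sides of $\R$, called \emph{open} positions, and a set $H\subseteq\F$.

A \emph{link} of a rule $l\to r$ is a pair of positions $(p,q)$ with $p\neq\epsilon$ and $l|_p=r|_q$, such that $r|_q$ is a variable or no open position lies at or below $q$. It is \emph{open} if $q$ is open, and \emph{closed} otherwise.

In a step $l\sigma\to r\sigma$, the link \emph{copies} $p.o$ to $q.o$, for $o\in\Pos(r|_q\sigma)$, if it is closed or if some symbol of $r|_q\sigma$ at a position $\le o$ is not in $H$. A position of $r\sigma$ to which nothing is copied is \emph{new}.
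\end{definition}

Two facts follow directly from the definition.
\begin{itemize}
\item[(C1)] If $p$ is copied to $q$, then $p\ne\epsilon$, $l\sigma|_p=r\sigma|_q$, and $p.o$ is copied to $q.o$ for all $o\in\Pos(l\sigma|_p)$.
\item[(C2)] The new positions are exactly the function positions of $r$ at which no link ends, and the positions $q.o$ where $q$ is an open variable position and all symbols of $r|_q\sigma$ at positions $\le o$ are in $H$.
\end{itemize}
If a variable occurs several times in $l$, then each of these occurrences is linked to each of its occurrences in $r$.

\begin{definition}[contextual dependency pairs]
The set $\CDP_{V,H}(\R)$ contains, for each rule $l\to r$,
\begin{itemize}
\item the \emph{regular} pair $l^\#\to (r|_q)^\#\ [r[\Box]_q]$ for each $q\in\Pos_\D(r)$ at which no link ends, and
\item the \emph{collapsing} pair $l^\#\to r|_q\ [r[\Box]_q]$ for each open variable position $q$ of $r$.
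\end{itemize}
\end{definition}

For $V=\emptyset$ these are the ordinary dependency pairs with their contexts attached. They incorporate Dershowitz's refinement \cite{D04}, which omits calls that are proper subterms of the left-hand side. From now on an arbitrary selection is fixed.

\begin{definition}[origin graph]
Let $t_0\to t_1\to\cdots$ be an $\R$-reduction whose $n$-th step contracts the redex at $\pi_n$. The nodes of its \emph{origin graph} are the pairs $(n,p)$ with $p\in\Pos(t_n)$. There are
\begin{itemize}
\item \emph{idle edges} from $(n,p)$ to $(n+1,p)$ if $p\not\ge\pi_n$,
\item \emph{copy edges} from $(n,\pi_n.p)$ to $(n+1,\pi_n.q)$ if the step copies $p$ to $q$, and
\item \emph{call edges} from $(n,\pi_n)$ to $(n+1,\pi_n.q)$ if $q$ is new.
\end{itemize}
For $u=(n,p)$ we write $u.o$ for $(n,p.o)$ and say that this node is \emph{at or below} $u$.

A \emph{thread} is a path with infinitely many call edges. A node is \emph{live} if a thread starts in it, and \emph{dead} otherwise. It is \emph{inert} if all nodes at or below it are dead. It is \emph{minimal} if it is live and all nodes strictly below it are dead. A thread is minimal if all its nodes are.
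\end{definition}

Idle and copy edges preserve the symbol at a node, and call edges start at redexes. So every node of a thread carries a defined symbol. By (C2), each call edge of a thread therefore belongs to exactly one pair of $\CDP_{V,H}(\R)$.

\begin{definition}[chain]
A \emph{problem} is a set $\Pp\subseteq\CDP_{V,H}(\R)$. An infinite \emph{$\Pp$-chain} is an infinite $\Pi$-reduction together with a thread $(0,m_0),(1,m_1),\dots$ all of whose call edges belong to pairs of $\Pp$. We call $m_n$ the \emph{mark} of $t_n$. The chain is \emph{minimal} if its thread is. The problem is \emph{finite} if it has no infinite minimal chain.
\end{definition}

Suppose that all leaves are open and $H=\F$. We call this the \emph{full selection}. Then no function symbol is ever copied, so no step of a chain takes place strictly above the mark. We obtain chains as in \cite{GS10}, with each run of structural pairs contracted to one collapsing pair.\footnote{Our minimality refers to the given reduction, and we do not prune by stable patterns or restrict the search to symbols of right-hand sides. We also read \cite[Definition 5]{GS10} as exempting shift and activation steps from the allowedness condition, and terms containing the token symbol from the minimality condition. Some such reading is needed. The system $\sy a\to\sy f(\sy c(\sy a))$, $\sy f(x)\to\sy g(x)$ does not terminate under $\langle\sy f(x),\epsilon,b\rangle$ and $\langle\sy g(x),1,h\rangle$, but the token reaches $\sy a$ only by a shift step at a forbidden position.}

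The usual construction of chains starts from a minimal non-terminating term. It is of no use here, since a subterm may have infinite reductions that its context never lets it perform. This is why liveness refers to one given reduction. The key fact is that inert nodes behave like terminating terms within this reduction, although they may be copied infinitely often.

For $u=(n,a)$ we write $u\cont v$ if there is a copy edge from $u$ to $v$, or if $v=(n+1,a)$ and $a$ is not strictly below $\pi_n$. Thus $\cont$ follows a subterm through one step. We note:
\begin{itemize}
\item[(C3)] If there is an idle or copy edge from $u$ to $v$, then $u.i\cont v.i$ for every argument index $i$.
\end{itemize}

\begin{lemma}\label{lem:mu}
For every infinite reduction there is a map $\mu$ from its inert nodes to a well-ordered set such that, for each inert node $u=(n,a)$,
\begin{enumerate}
\item[(a)] $\mu(u)>\mu(u.o)$ for every node $u.o$ with $o\ne\epsilon$;
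\item[(b)] if $u\cont v$, then $v$ is inert and $\mu(u)\ge\mu(v)$, with strict inequality if $\pi_n\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Successors of dead nodes are dead. For dead nodes write $u\succ v$ if some path from $u$ to $v$ contains a call edge. An infinite $\succ$-sequence would yield a thread, so $\succ$ is well-founded. Define the ordinal rank $\rho(u)=\sup\{\rho(v)+1\mid u\succ v\}$. Ranks do not increase along edges, and they decrease strictly along call edges.

For inert $u$, let $M(u,o)$ be the multiset of the ranks $\rho(u.o')$ with $o'\le o$. Let $\mu(u)$ be the multiset of all $M(u,o)$, where $u.o$ ranges over the nodes at or below $u$. We compare both levels by the multiset order, which preserves well-orders \cite{DM79}. Part (a) holds because $M(u.o,o')$ is a proper submultiset of $M(u,o.o')$.

For (b), every node at or below $v$ has an incoming edge from a node at or below $u$. Hence $v$ is inert. If $\pi_n\parallel a$, or if there is a copy edge from $u$ to $v$, then there is an edge from $u.o$ to $v.o$ for each $o$. Thus $M(u,o)\ge M(v,o)$ for each $o$, and $\mu(u)\ge\mu(v)$.

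It remains to consider $\pi_n=a.e$. For $o\not\ge e$ the idle edges give $M(u,o)\ge M(v,o)$. So it suffices to show that each $M(v,e.q)$ is strictly smaller than some $M(u,e.p)$.

If all prefixes of $q$, including $q$, are new, take $p=\epsilon$. In passing from $M(u,e)$ to $M(v,e.q)$, the ranks strictly above $e$ do not increase, and $\rho(u.e)$ is replaced by finitely many smaller ranks.

Otherwise write $q=q_0.q_1$, where $q_0$ is the shortest prefix that is not new. It is a copy of some $p_0\ne\epsilon$. Take $p=p_0.q_1$. Again the ranks strictly above $e$ do not increase. By (C1), $\rho(u.e.p_0.o)\ge\rho(v.e.q_0.o)$ for all $o\le q_1$. The remaining elements of $M(v,e.q)$ belong to new positions and are smaller than $\rho(u.e)$. Since $p_0\ne\epsilon$, the element $\rho(u.e)$ of $M(u,e.p)$ has not been used in the other comparisons. Hence $M(u,e.p)>M(v,e.q)$.
\end{proof}

\begin{theorem}\label{thm:main}
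Let $\R$ be a finite TRS and $(V,H)$ any selection. Every infinite $\R$-reduction has a minimal thread that starts in its first term. Consequently, for every set $\Pi$ of forbidden patterns,
\[
\R\text{ is $\Pi$-terminating}\quad\Longleftrightarrow\quad \CDP_{V,H}(\R)\text{ is a finite problem.}
\]
For $V=\emptyset$ this problem consists of ordinary dependency pairs only.
\end{theorem}

\begin{proof}
We have $(0,\epsilon)\cont(1,\epsilon)\cont\cdots$. If $(0,\epsilon)$ were inert, $\mu$ would decrease strictly along this sequence by Lemma~\ref{lem:mu}(b). So the first term has a live node, and a deepest such node is minimal.

We show that from every minimal node there is a finite path of minimal nodes that ends with a call edge. Follow a thread from the node up to the source $z=(n,\pi_n)$ of its first call edge. All nodes on the way are live. Their arguments are inert by (C3) and Lemma~\ref{lem:mu}(b), so they are minimal. The call edge leads to a live node at or below $z'=(n+1,\pi_n)$. Choose a deepest live node $z'.q$. It is minimal. If $q$ were a copy of some $p$, then $z.p$ would be live with $p\ne\epsilon$, contradicting the minimality of $z$. So $q$ is new, and there is a call edge from $z$ to $z'.q$.

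Concatenating such paths yields a minimal thread. Applied to an infinite $\Pi$-reduction, this gives an infinite minimal chain. Conversely, every infinite chain contains an infinite $\Pi$-reduction.
\end{proof}

\section{Processors Based on Minimality}\label{sec:min}

As in \cite{GTSF06}, a processor maps a problem to a set of problems. It is \emph{sound} if finiteness of all outputs implies finiteness of the input, and \emph{complete} if the converse holds. Our processors return subsets of their input, so they are complete. Liveness depends only on the future of a node, so suffixes of minimal chains are minimal chains. It is therefore sound to delete pairs that occur only finitely often in every minimal $\Pp$-chain.

The \emph{dependency graph} of $\Pp$ has an arc from a regular pair $s\to t$ to a pair $s'\to t'$ if $t\sigma\to_\R^*s'\sigma'$ for some $\sigma,\sigma'$. From a collapsing pair it has an arc to each pair whose left-hand side has a root $f^\#$ with $f\in H$.

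\begin{lemma}\label{lem:graph}
It is sound to replace $\Pp$ by those strongly connected components of its dependency graph, or of an over-approximation of it, that contain a cycle.
\end{lemma}

\begin{proof}
Along idle and copy edges the marked subterm is unchanged or rewritten strictly below its root. After a collapsing pair, its root is in $H$ by (C2). So the pairs of a chain form an infinite walk in the graph, which eventually stays in one component.
\end{proof}

Next we adapt the subterm criterion of Hirokawa and Middeldorp \cite{HM07}. No condition involving $\Pi$ is needed. In particular, the projection may select or descend into a forbidden position.

\begin{theorem}\label{thm:sub}
Let $\Pp$ consist of regular pairs, and let $\nu$ assign an argument index to each symbol $f^\#$ in $\Pp$. Suppose that for every pair $f^\#(s_1,\dots,s_i)\to g^\#(r_1,\dots,r_j)$ of $\Pp$ the term $r_{\nu(g^\#)}$ contains no open position and is a subterm of $s_{\nu(f^\#)}$. Then it is sound to delete the pairs for which it is a proper subterm.
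\end{theorem}

\begin{proof}
In a minimal $\Pp$-chain, let $u_n$ be the argument of $(n,m_n)$ selected by $\nu$. It is inert. At an idle or copy edge, $u_n\cont u_{n+1}$ by (C3). At a call edge the hypothesis provides a closed link, and hence a copy edge from some $u_n.o$ to $u_{n+1}$. Here $o\ne\epsilon$ if the pair is to be deleted. By Lemma~\ref{lem:mu}, $\mu(u_n)$ never increases, and it decreases at each use of such a pair.
\end{proof}

We turn to usable rules. An \emph{algebra} is a set $A$ with a partial order $\ge$, a well-founded relation $>$ satisfying ${\ge}\cdot{>}\cdot{\ge}\subseteq{>}$, and a $\ge$-monotone operation $[f]$ for each symbol $f$. We write $[t]_\beta$ for the value of $t$ under an assignment $\beta$. We write $s\ge_A t$ if $[s]_\beta\ge[t]_\beta$ for all $\beta$, and similarly $s>_At$. The algebra \emph{has countable suprema} if every countable subset has a least upper bound. In particular it then has a least element $\bot$.

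\begin{definition}[usable rules]\label{def:usable}
The set $U\subseteq\F$ of \emph{usable symbols} of $\Pp$ is the least set with the following property. Let $t$ be the right-hand side of a pair in $\Pp$, or of a rule whose left-hand side has its root in $U$. Then all symbols of $\F$ in $t$ are in $U$, and $H\subseteq U$ if $t$ contains an open variable occurrence. A rule is \emph{usable} if the root of its left-hand side is in $U$.
\end{definition}

For $V=\emptyset$ this is the usual notion of \cite{HM07}. In the next theorem a collapsing pair $l^\#\to x$ is read as $l^\#\to T(x)$, where $T$ is a fresh symbol like the token of \cite{GS10}.

\begin{theorem}\label{thm:usable}
Let $A$ be an algebra with countable suprema such that
\begin{enumerate}
\item[(i)] $l\ge_A r$ for all usable rules $l\to r$ of $\Pp$,
\item[(ii)] $s\ge_A t$ for all pairs $s\to t$ of $\Pp$, and
\item[(iii)] if $\Pp$ has a collapsing pair, then $T(f(\vec x))\ge_A T(x_i)$ for all $f\in H$ and all $i$, and $T(f(\vec x))\ge_A f^\#(\vec x)$ for all $f\in H\cap\D$.
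\end{enumerate}
Then it is sound to delete the pairs $s\to t$ with $s>_A t$.
\end{theorem}

\begin{proof}
Fix a minimal $\Pp$-chain. For an inert node $u$ with symbol $f$ of arity $j$, define
\[
\loc(u)=[f](\val(u.1),\dots,\val(u.j)),\qquad
\val(u)=\begin{cases}\loc(u)&\text{if }f\in U,\\ \sup\{\loc(v)\mid u\cont^*v\}&\text{otherwise.}\end{cases}
\]
For a variable we use the second case, with $\loc(u)=\bot$. This is a recursion on $\mu(u)$, since $u\cont^*v$ implies $\mu(v.i)<\mu(v)\le\mu(u)$. The supremum exists because there are only countably many nodes. Note that always $\val(u)\ge\loc(u)$. We shall prove:
\begin{equation}\label{eq:mono}
\text{if $u$ is inert and $u\cont v$, then }\val(u)\ge\val(v).
\end{equation}

\emph{Variables.} Consider a step with rule $l\to r$, and put $z=(n,\pi_n)$ and $z'=(n+1,\pi_n)$. Assume that all nodes strictly below $z$ are inert and satisfy \eqref{eq:mono}. Let $l|_p=r|_q$ be a variable, where $q$ is not open or $H\subseteq U$. We claim that
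\begin{equation}\label{eq:var}
\val(z.p.o)\ge\val(z'.q.o)\quad\text{whenever $z'.q.o$ is inert.}
\end{equation}
We use induction on the subterm at $z'.q.o$. If the link $(p,q)$ copies $p.o$, then \eqref{eq:mono} applies. Otherwise $q$ is open, and the common symbol of the two nodes lies in $H\subseteq U$. Then $\val=\loc$ at both nodes, and the induction hypothesis applies to their arguments.

\emph{Proof of \eqref{eq:mono}.} We use induction on $\mu(u)$. If the symbol of $u$ is not in $U$, then $\val(u)$ bounds $\loc(w)$ for all $w$ with $v\cont^*w$, and hence bounds $\val(v)$. So let the symbol be in $U$. If there is an idle or copy edge from $u$ to $v$, the claim follows from (C3), the induction hypothesis and monotonicity.

Otherwise $u=z$ and $v=z'$ for a step with a usable rule $l\to r$. Put
\[
\beta(x)=\sup\{\val(z'.q)\mid r|_q=x\}.
\]
By the induction hypothesis and Definition~\ref{def:usable}, we may apply \eqref{eq:var}. It gives $\val(z.p)\ge\beta(x)$ for every occurrence $p$ of $x$ in $l$. Since $\val\ge\loc$, we get $\val(z)\ge[l]_\beta$. All function symbols of $r$ are in $U$, so $[r]_\beta\ge\val(z')$. Now (i) yields \eqref{eq:mono}.

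\emph{The chain.} Let $f$ be the symbol at the mark $m_n$, and let
\[
e_n=[f^\#](\val(n,m_n.1),\dots,\val(n,m_n.j)).
\]
This is defined because the chain is minimal. At idle and copy edges, $e_n\ge e_{n+1}$ by (C3) and \eqref{eq:mono}. For a call edge with pair $s\to t$ we construct $\beta$ such that
\begin{equation}\label{eq:call}
e_n\ge[s]_\beta\qquad\text{and}\qquad[t]_\beta\ge e_{n+1}.
\end{equation}

If the pair is regular, let $\beta(x)$ be the supremum of the values $\val(z'.q)$ at the occurrences $q$ of $x$ in the subterm of $r$ that gives rise to $t$. These nodes lie strictly below the next mark, so they are inert. Now \eqref{eq:call} follows from \eqref{eq:var} exactly as for usable rules.

If the pair is $l^\#\to T(x)$, then $m_{n+1}=\pi_n.q.o$ with $r|_q=x$. All symbols on the path from $z'.q$ to $z'.q.o$ are in $H$, and $H\subseteq U$. Let $\beta(x)$ be the result of evaluating this path in $A$, with $\val(z'.q.o.i)$ as the arguments of its last symbol and $\bot$ for every other argument that leaves the path. Map all other variables to $\bot$. By \eqref{eq:var} and $\val\ge\loc$, we have $\val(z.p)\ge\beta(x)$ for each occurrence $p$ of $x$ in $l$. This gives the first half of \eqref{eq:call}. The second half follows by applying (iii) along the path.

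By (ii) and \eqref{eq:call}, $e_n\ge e_{n+1}$ for all $n$, and $e_n>e_{n+1}$ whenever a pair with $s>_At$ is used. The latter can happen only finitely often.
\end{proof}

The natural numbers lack countable suprema. However, the usual interpretations extend to larger carriers, and the constraints to be solved stay the same.

\begin{lemma}\label{lem:orders}
Suppose a set of weak and strict inequalities between terms is established by
\begin{enumerate}
\item[(a)] a polynomial or matrix interpretation \cite{EWZ08} with natural coefficients, compared coefficientwise, where strictness means a larger constant part (in the first component, for matrices), or
\item[(b)] a lexicographic path order with a strict precedence, after an argument filtering.
\end{enumerate}
Then these inequalities hold in an algebra with countable suprema.
\end{lemma}

\begin{proof}
(a) The set $\omega_1$ of countable ordinals has countable suprema. Under the natural (Hessenberg) sum and product it is a commutative semiring extending $\mathbb N$. Both operations are monotone, and the sum is strictly monotone. Read the same polynomials over $\omega_1$. Coefficientwise comparison gives a polynomial identity $[s]=[t]+d$, where $d$ has natural coefficients, and a positive constant part in the strict case. This identity also holds over $\omega_1$. For matrices use vectors over $\omega_1$, ordered componentwise, with $>$ additionally requiring a strict decrease in the first component.

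(b) Make the precedence total and add constants $c_\alpha$, $\alpha<\omega_1$, above all other symbols, ordered by their indices. The path order well-orders the ground terms over this signature. A countable set of terms contains only countably many of the new constants. It is therefore bounded by some $c_\alpha$ and has a least upper bound. Interpret each symbol by filtered term formation. The inequalities hold because the path order is stable under substitutions and under extensions of the precedence.
\end{proof}

Nothing in this section mentions $\Pi$, which has the following consequence.

\begin{corollary}\label{cor:transfer}
Let $V=\emptyset$. Run the ordinary DP framework on $\R$, using dependency graphs, the subterm criterion, and the reduction pairs of Lemma~\ref{lem:orders} with the usable rules of Definition~\ref{def:usable}. Suppose that the problems $\Pp_1,\dots,\Pp_j$ remain. Then, for every $\Pi$, the system $\R$ is $\Pi$-terminating if and only if $\Pp_1,\dots,\Pp_j$, with their contexts attached, are finite with respect to $\Pi$.
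\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:main}--\ref{thm:usable} with Lemmas~\ref{lem:graph} and~\ref{lem:orders}.
\end{proof}

\section{A Context Processor for Arbitrary Patterns}

The remaining pairs have to be treated with the help of $\Pi$. The processor $\SCP_n$ of \cite{GS10} nests the contexts of $n$ consecutive pairs and looks for a pattern whose match cannot be destroyed by other steps. We keep a bounded neighbourhood of the mark and compute by narrowing how the other steps may change it. This accounts for migration, and it makes conditions on the patterns unnecessary.

A \emph{marked term} is a pair $(t,m)$ with $m\in\Pos_\D(t)$. A \emph{marked step} between marked terms $(t,m)$ and $(t',m')$ is a $\Pi$-step $t\to t'$ together with an edge from $m$ to $m'$ in its origin graph. A marked term $(w,c)$ \emph{covers} $(t,m)$ \emph{at} $a$ if $t|_a$ is an instance of $w$ and $m=a.c$.

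Let $k\ge1$. A \emph{$k$-window} is a linear marked term whose mark has depth at most $k$ and whose function symbols have depth less than $2k$. Up to renaming there are finitely many. We obtain the $k$-window $\cut_k(t,m)$ as follows. Take the subterm $k$ levels above the mark, or all of $t$ if $|m|<k$. Replace its subterms at depth $2k$ by variables, and make all variable occurrences distinct. This window covers every marked term that $(t,m)$ covers.

\begin{definition}[window processor]
Let $(w,c)$ be a window and $l\to r$ a rule, renamed apart. Their \emph{superpositions} are the following marked terms, each with a designated redex:
\begin{itemize}
\item $(w\theta,c)$ with the redex at $e$, where $e\in\Pos_\F(w)$ and $\theta$ is a most general unifier of $w|_e$ and $l$;
\item $(l\theta,e.c)$ with the redex at $\epsilon$, where $\epsilon\ne e\in\Pos_\F(l)$ and $\theta$ is a most general unifier of $l|_e$ and $w$.
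\end{itemize}
The \emph{window graph} of $\Pp$ has the $k$-windows as nodes. Each superposition whose designated redex is at an allowed position contributes the following arcs from $(w,c)$.
\begin{enumerate}
\item Consider each marked step that contracts this redex by $l\to r$, with result $(t',m')$. If its edge is an idle or copy edge, there is an unlabelled arc to $\cut_k(t',m')$. If it is a call edge of a regular pair in $\Pp$, there is such an arc labelled by this pair.
\item If the redex is at the mark, each collapsing pair of $l\to r$ in $\Pp$ labels an arc to $(f(\vec x),\epsilon)$ for every $f\in H\cap\D$.
\end{enumerate}
The processor $\WP_k$ deletes all pairs that do not label an arc on a cycle.
\end{definition}

\begin{theorem}\label{thm:window}
For every selection, every finite $\Pi$ and every $k\ge1$, the processor $\WP_k$ is computable, sound and complete.
\end{theorem}

\begin{proof}
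The graph is obtained by finitely many unification and matching tests. For soundness, take a $\Pp$-chain. We construct windows covering the marked terms $(t_n,m_n)$, starting from $\cut_k(t_0,m_0)$. Let $(w,c)$ cover $(t_n,m_n)$ at $a$, and let the next step use $l\to r$ at $\pi_n$.

First suppose that $\pi_n=a.e$ with $e\in\Pos_\F(w)$, or that $a=\pi_n.e$ with $\epsilon\ne e\in\Pos_\F(l)$. This includes all call edges. Then $t_n$ contains an instance of a superposition, with redex and mark at the corresponding positions. The redex is allowed in the superposition by \eqref{eq:extract}. If the chain uses a collapsing pair here, then by (C2) one of the arcs in item~2 leads to a covering window. Otherwise the superposition admits a marked step with the corresponding edge. This is clear for idle edges, and it follows from (C2) for regular pairs. Whether a link copies the mark depends only on the symbols on the path to the mark, and these are function symbols of the superposition. The result of the marked step covers $(t_{n+1},m_{n+1})$, and so does its cut.

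In the remaining cases we keep the window. If $\pi_n$ is parallel to $a$, or at or below a variable of $w$, then the edge is idle and $w$ still matches because it is linear. Otherwise $a$ is at or below a variable of $l$. Then the edge is a copy edge, and its link moves the whole instance of $w$ together with the mark.

We obtain an infinite walk whose labels are the pairs of the chain. As the graph is finite, the walk eventually uses only arcs that lie on cycles.
\end{proof}

\begin{example}\label{ex:infproof}
For Example~\ref{ex:inf} and $V=\emptyset$ the only pair is $\sy{inf}^\#(x)\to\sy{inf}^\#(\sy s(x))\ [x:\Box]$. Consider the longest final segment of the path to the mark that only enters second arguments of ``$:$'', and let $\delta$ be its length. A call requires $\delta\le1$ and increases $\delta$ by one. Idle edges preserve $\delta$. No link starts at a second argument of ``$:$'', so a copy edge moves the whole segment and cannot decrease $\delta$. Finally, $\cut_2$ replaces $\delta$ by $\min(\delta,2)$. Thus $\delta$ never decreases along an arc and increases along labelled arcs. So $\WP_2$ deletes the pair, which proves $\Pi$-termination.
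\end{example}

To compare the two context processors, we recall \cite[Definitions 6 and 7]{GS10}. The set $\Pi_{orth}$ consists of the $h$- and $b$-patterns $\langle u,o,\lambda\rangle$ of $\Pi$ in which $u$ is linear and no rule overlaps $u$ parallel to or below $o$. The processor $\SCP_n$ deletes $\alpha_1$ if the following holds for all $\alpha_2,\dots,\alpha_n\in\Pp$. Writing $\alpha_i$ as $l_i^\#\to r_i^\#\ [C_i]$, some pattern of $\Pi_{orth}$ forbids the position of $r_n$ in $C_1[\cdots C_n[r_n]\cdots]$.

\begin{proposition}\label{prop:scp}
Take the full selection and let $\Pp$ consist of regular pairs. Let $d\ge1$ bound the depths of all right-hand sides and pattern terms. If $\SCP_n$ deletes $\alpha_1$ from $\Pp$, then so does $\WP_k$ for every $k>nd$.
\end{proposition}

\begin{proof}
Otherwise some walk in the window graph starts with an arc labelled $\alpha_1$ and continues with labels $\alpha_2,\dots,\alpha_{n+1}$. Under the full selection its unlabelled arcs all come from idle edges. Let $\langle u,o,\lambda\rangle\in\Pi_{orth}$ forbid the position of $r_n$ in $N=C_1[\cdots C_n[r_n]\cdots]$. Call the path to this position, including its end, the \emph{spine}. The positions of $u$ that are matched off the spine are parallel to or below $o$. The subterms of $u$ at these positions are linear and not overlapped by any rule. Hence their instances are closed under substitution and rewriting.

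The arcs labelled $\alpha_1,\dots,\alpha_n$ build the spine piece by piece. When an argument leaving the spine is created, it is an instance of the corresponding subterm of $N$, and so of the corresponding subterm of $u$, if there is one. Later instantiations and idle steps preserve this property and do not alter the spine. Later calls among $\alpha_2,\dots,\alpha_n$ replace only the marked subterm. Cutting loses nothing relevant: the spine has length at most $nd<k$, the symbols required by $u$ lie at depth at most $k+d<2k$, and $u$ is linear. So the pattern forbids the mark in the source of the arc labelled $\alpha_{n+1}$, and in every instance of it. This contradicts the existence of that arc.
\end{proof}

\begin{example}
The converse fails. Take the rules $\sy a\to\sy f(\sy c,\sy a)$ and $\sy c\to\sy d$, with the patterns $\langle\sy f(\sy c,x),2,h\rangle$ and $\langle\sy f(\sy d,x),2,h\rangle$. Let $\Pp=\{\sy a^\#\to\sy a^\#\ [\sy f(\sy c,\Box)]\}$. The first pattern is not in $\Pi_{orth}$ and the second matches no nested context, so no $\SCP_n$ applies. For $k=1$, every labelled arc leads to $(\sy f(\sy c,\sy a),2)$. The only other window reachable from there is $(\sy f(\sy d,\sy a),2)$. Both marks are forbidden, so $\WP_1$ deletes the pair.
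\end{example}

\section{Evaluation}

We have not implemented the framework, so this evaluation is theoretical. The first example shows the processors working together, and it shows the use of selections between the two extremes.

\begin{example}
Extend Example~\ref{ex:inf}, keeping its pattern, by the rules
\[
\begin{array}{ll}
\sy{sel}(\sy 0,x:z)\to x & \sy{sel}(\sy s(n),x:z)\to\sy{sel}(n,z)\\
\sy{minus}(x,\sy 0)\to x & \sy{minus}(\sy s(x),\sy s(y))\to\sy{minus}(x,y)\\
\sy{quot}(\sy 0,\sy s(y))\to\sy 0\quad & \sy{quot}(\sy s(x),\sy s(y))\to\sy s(\sy{quot}(\sy{minus}(x,y),\sy s(y))).
\end{array}
\]
Migration through $z$ could shorten the segment considered in Example~\ref{ex:infproof}. We therefore open the occurrence of $z$ in $\sy{sel}(n,z)$, and nothing else, and put $H=\{\sy{inf},:\}$. The single collapsing pair leads only to the pair for $\sy{inf}$, which leads only to itself. So Lemma~\ref{lem:graph} leaves four problems, one for each recursive call.

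Theorem~\ref{thm:sub} solves those for $\sy{sel}$ and $\sy{minus}$ by projecting to the first argument. For $\sy{quot}$ only the $\sy{minus}$-rules are usable. Theorem~\ref{thm:usable} and Lemma~\ref{lem:orders} apply with $[\sy{quot}^\#](x,y)=[\sy{minus}](x,y)=x$ and $[\sy s](x)=x+1$. For $\sy{inf}$, the open link is the only link that starts at a second argument of ``$:$''. It copies a marked $\sy{inf}$ only if a symbol outside $H$ lies above the mark within the instance of $z$. The segment is then moved as a whole, so $\WP_2$ succeeds as before. Hence the system is $\Pi$-terminating.
\end{example}

The processors used in \cite{GS10} are the dependency graph, reduction pairs that weakly orient all rules, and $\SCP_n$. Better reduction pairs cannot compensate for their lack of minimality.

\begin{proposition}\label{prop:sep}
Outermost termination of
\[
\sy a\to\sy s(\sy a)\qquad \sy s(\sy s(x))\to\sy c\qquad \sy f(\sy s(x))\to\sy f(x)\qquad \sy f(\sy a)\to\sy c
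\]
follows, with $V=\emptyset$, by the dependency graph, the subterm criterion and $\WP_2$. It cannot be proved by any combination of the three processors of \cite{GS10} just listed.
\end{proposition}

\begin{proof}
The dependency graph leaves two problems, given by $\alpha\colon\sy f^\#(\sy s(x))\to\sy f^\#(x)\ [\Box]$ and by $\sy a^\#\to\sy a^\#\ [\sy s(\Box)]$. The subterm criterion deletes $\alpha$. For the other pair, write the seven $2$-windows marked at $\sy a$ as words. The mark is allowed only in $\sy a$ and $\sy{sa}$. The arcs leaving these two are the labelled arcs from $\sy a$ to $\sy{sa}$ and from $\sy{sa}$ to $\sy{ssa}$, and an unlabelled arc from $\sy{sa}$ to $\sy{fa}$. An arc leaving one of the other five windows must use the only link, that of the third rule. The result of such a step contains $\sy f$, so its cut is neither $\sy a$ nor $\sy{sa}$. Thus no labelled arc is on a cycle.

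The pair $\alpha$ also belongs to the initial problem of \cite{GS10}. We have
\[
\sy f^\#(\sy s(\sy a))\to_\alpha\sy f^\#(\sy a)\to_\R\sy f^\#(\sy s(\sy a)).
\]
So $\alpha$ has a loop in the dependency graph, and no reduction pair that weakly orients $\R$ can orient $\alpha$ strictly. The nested context of $\alpha,\dots,\alpha$ is empty, and $b$-patterns never forbid the root. Hence no $\SCP_n$ deletes $\alpha$ either.
\end{proof}

One might expect Corollary~\ref{cor:transfer} to hold for every sound processor of the ordinary framework. It does not.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:usable} is false without countable suprema, even for $V=\emptyset$ and algebras on $\mathbb N$ with its usual order.
\end{proposition}

\begin{proof}
Consider the rules
\[
\sy a\to\sy s(\sy a)\qquad\quad \sy p(\sy s(x))\to x\qquad\quad \sy f(\sy s(y),x)\to\sy f(x,\sy p(x))
\]
with the patterns $\langle\sy s(x),1,h\rangle$, $\langle\sy f(y,x),2,h\rangle$ and $\langle\sy f(y,x),2,b\rangle$. Since $\sy p(\sy a)\to\sy p(\sy s(\sy a))\to\sy a$, for every $j$ there is a $\Pi$-reduction
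\[
\sy f(\sy p^j(\sy a),\sy p^{j+1}(\sy a))\to^+\sy f(\sy s(\sy a),\sy p^{j+1}(\sy a))\to\sy f(\sy p^{j+1}(\sy a),\sy p^{j+2}(\sy a)).
\]
So the system is not $\Pi$-terminating. By Theorem~\ref{thm:main} and Lemma~\ref{lem:graph}, at least one of
\[
\Pp_1=\{\sy a^\#\to\sy a^\#\ [\sy s(\Box)]\},\qquad \Pp_2=\{\sy f^\#(\sy s(y),x)\to\sy f^\#(x,\sy p(x))\ [\Box]\}
\]
is not finite.

Suppose there is an infinite $\Pp_1$-chain. At its first call the mark is allowed, so the path to the mark enters no second argument of $\sy f$. This property excludes copy edges of the $\sy f$-rule, and all other edges of the chain preserve it. Hence every later copy edge uses the $\sy p$-rule and removes a $\sy p$ from the path. No later edge adds one, so there are only finitely many copy edges. Once they have ceased, the next call puts the mark directly below $\sy s$, where it remains forbidden. This is a contradiction. So $\Pp_1$ is finite, and $\Pp_2$ is not.

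Now interpret over $\mathbb N$, with the other symbols constant,
\[
[\sy s](x)=x+1,\qquad[\sy p](x)=\max(x-1,0),\qquad[\sy f^\#](y,x)=\max(2y,2x+1).
\]
These operations are monotone. The only usable rule of $\Pp_2$ is $\sy p(\sy s(x))\to x$, and its two sides have the same value. The pair is strictly decreasing, since $\max(2y+2,2x+1)>\max(2x,1)$. Deleting it would turn $\Pp_2$ into the empty problem, which is finite.
\end{proof}

In the ordinary framework the last step is a legitimate use of usable rules \cite{GTSF06,HM07}, because the maximum on $\mathbb N$ provides the required $\mathcal C_\varepsilon$-compatibility. So the results of Section~\ref{sec:min} cannot be obtained by simply quoting the ordinary soundness theorems.

\section{Conclusion and Related Work}

Ordinary dependency pairs suffice to characterize termination under forbidden patterns, once calls are allowed to migrate. The resulting chains support the subterm criterion and, for algebras with countable suprema, usable rules. Only the window processor uses the form of the restriction. The proofs of Theorems~\ref{thm:main}--\ref{thm:usable} apply unchanged to any rule that declares some positions of each term allowed.

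The closest work is \cite{GS10}, from which we take contextual pairs and the idea of deleting pairs by inspecting their contexts. The same authors describe a stronger context processor based on tree automata \cite{GS10w}, and we make no claim about how it compares with $\WP_k$. Other approaches transform the system, for linear $h$-patterns \cite{GS09} or for outermost rewriting \cite{EH10}. For context-sensitive rewriting, released calls are handled by collapsing pairs \cite{AGL10} or by pairs that search for hidden terms \cite{AEF08}, and there is a specially adapted notion of usable rules \cite{GLU08}. Our set $H$ is modelled on hidden terms and their contexts. These frameworks exploit a different minimality property, and we do not claim to subsume them.

For $V=\emptyset$ the edges of our origin graph are the progeny relation of \cite[Definition 4.1]{MS11}. Moser and Schnabl observe that its paths give DP derivations, and they derive complexity bounds from numerical bounds on the number of DP steps. Labelling symbols by their creation height is also the basis of the top-bound method \cite{GHWZ07}. Lemma~\ref{lem:mu} can be seen as a transfinite version of these arguments, with a measure in the tradition of path orders. Origin graphs and annotations that travel through variables appear in the framework of Kassing, Vartanyan and Giesl \cite{KVG24} for relative termination over non-duplicating base systems. The supremum in the proof of Theorem~\ref{thm:usable} takes the place of the finite list of reducts in the classical usable rules proof \cite{GTSF06,HM07}, whose technique goes back to Gramlich \cite{G94}.

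Two tasks remain open. One is to choose the selection automatically and to evaluate the framework experimentally. The other is to use Corollary~\ref{cor:transfer} in the pattern synthesis of \cite{GS10}, so that patterns are generated only for the pairs that the ordinary analysis leaves over.

\begin{thebibliography}{99}
\bibitem{AEF08} B.~Alarc\'on, F.~Emmes, C.~Fuhs, J.~Giesl, R.~Guti\'errez, S.~Lucas, P.~Schneider-Kamp and R.~Thiemann. Improving context-sensitive dependency pairs. In \emph{Proc.\ LPAR}, 2008.
\bibitem{AGL10} B.~Alarc\'on, R.~Guti\'errez and S.~Lucas. Context-sensitive dependency pairs. \emph{Information and Computation} 208, 2010.
\bibitem{AG00} T.~Arts and J.~Giesl. Termination of term rewriting using dependency pairs. \emph{Theoretical Computer Science} 236, 2000.
\bibitem{BN98} F.~Baader and T.~Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.
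\bibitem{D04} N.~Dershowitz. Termination by abstraction. In \emph{Proc.\ ICLP}, 2004.
\bibitem{DM79} N.~Dershowitz and Z.~Manna. Proving termination with multiset orderings. \emph{Communications of the ACM} 22, 1979.
\bibitem{EH10} J.~Endrullis and D.~Hendriks. Transforming outermost into context-sensitive rewriting. \emph{Logical Methods in Computer Science} 6(2), 2010.
\bibitem{EWZ08} J.~Endrullis, J.~Waldmann and H.~Zantema. Matrix interpretations for proving termination of term rewriting. \emph{Journal of Automated Reasoning} 40, 2008.
\bibitem{GHWZ07} A.~Geser, D.~Hofbauer, J.~Waldmann and H.~Zantema. On tree automata that certify termination of left-linear term rewriting systems. \emph{Information and Computation} 205, 2007.
\bibitem{GTSF06} J.~Giesl, R.~Thiemann, P.~Schneider-Kamp and S.~Falke. Mechanizing and improving dependency pairs. \emph{Journal of Automated Reasoning} 37, 2006.
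\bibitem{G94} B.~Gramlich. Generalized sufficient conditions for modular termination of rewriting. \emph{Applicable Algebra in Engineering, Communication and Computing} 5, 1994.
\bibitem{GS09} B.~Gramlich and F.~Schernhammer. Extending context-sensitivity in term rewriting. In \emph{Proc.\ WRS 2009}. arXiv:1001.4437.
\bibitem{GS10w} B.~Gramlich and F.~Schernhammer. Outermost termination via contextual dependency pairs. In \emph{Proc.\ WST}, 2010.
\bibitem{GS10} B.~Gramlich and F.~Schernhammer. Termination of rewriting with and automated synthesis of forbidden patterns. arXiv:1012.5562, 2010.
\bibitem{GLU08} R.~Guti\'errez, S.~Lucas and X.~Urbain. Usable rules for context-sensitive rewrite systems. In \emph{Proc.\ RTA}, 2008.
\bibitem{HM07} N.~Hirokawa and A.~Middeldorp. Tyrolean termination tool: techniques and features. \emph{Information and Computation} 205, 2007.
\bibitem{KVG24} J.-C.~Kassing, G.~Vartanyan and J.~Giesl. A dependency pair framework for relative termination of term rewriting. In \emph{Proc.\ IJCAR}, 2024. arXiv:2404.15248.
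\bibitem{MS11} G.~Moser and A.~Schnabl. The derivational complexity induced by the dependency pair method. \emph{Logical Methods in Computer Science} 7(3), 2011. arXiv:0904.0570.
\end{thebibliography}

\end{document}
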